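# When Is Learning Ineffective? A Generic Converse to the No Learning Theorem in Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who repeatedly faces one strategic buyer would profit from knowing his value, yet under no prior can she beat a fixed price. Albert, Dawkins, Han and Xu asked which Stackelberg games share this No Learning property, and whether repeated play beats one-shot communication in random games. We answer both questions for almost every finite game of each size, over long horizons.

Fix any type-independent payoff matrix for the leader. For almost all follower payoffs, the No Learning Theorem holds under every prior if and only if one static strategy already earns the leader her complete-information repeated-game payoff against every type. Under a single full-support prior, learning can fail robustly, but generically only if static play reveals at most two responses to which the leader would like to react. If the leader's matrix has a unique largest entry, then for each full-support prior and almost all follower payoffs, repeated play beats the optimal randomized menu exactly when it beats the optimal static strategy.

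The first and last of these results need no genericity in single-resource security games with distinct attacker types. Finally, for generic type-dependent leader payoffs, policies that do not learn lose a constant per round, apart from two explicit cases.

## 1 Introduction

In repeated pricing, information about the buyer is valuable but cannot be used. Each buyer type has its own best price, and purchases reveal something about the type. A patient buyer, however, anticipates any reaction to what he reveals. The best a committed seller can do is therefore to post one price forever, whatever her prior [4, 9]. This is the *No Learning Theorem*. It helps explain why much work on learning in Stackelberg games assumes a myopic or impatient follower [13, 17].

Albert, Dawkins, Han and Xu [1] argue that pricing is misleading in this respect. They give a sufficient condition under which a leader profits from learning about a fully strategic follower, and they study how often it holds in random games with many types. They close with two questions. Is there a simple necessary and sufficient condition for effective learning? And in random games, does repeated play strictly beat the best one-shot mechanism in which the follower can report his type?

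We show that both questions have simple answers outside a null set of follower payoffs. The answers do not require many types, independent types, or a symmetric payoff distribution.

### 1.1 Contributions

Our first contribution is a converse to the No Learning Theorem (Theorem 2). Fix any leader matrix that does not depend on the type. For almost all follower payoffs, static play is optimal under every prior exactly when a single strategy earns the complete-information repeated-game payoff against every type. The situation in pricing, where information has value but no prior lets the leader exploit it, thus has measure zero.

The quantifier over priors matters. We exhibit an open set of games in which, under one prior, the leader observes something useful and cannot act on it. Theorem 1 shows that generic failures of this kind are binary, as pricing is: at most two observed responses call for a change of strategy.

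Our second contribution compares learning with communication (Theorem 3). Fix the leader matrix and a full-support prior. For almost all follower payoffs, if repeated play beats the static optimum, then it also beats every randomized menu, unless a menu already earns the leader's largest payoff. That exception disappears when her largest payoff is unique. The proof plays a symmetry of the repeated game against a symmetry of menus.

Our third contribution separates learning from commitment (Theorem 4). Here the leader's payoffs depend on the type and are generic as well. Policies that treat all types alike on the path of play lose a constant per round, whatever threats they use. The only exceptions are when the optimal outcome pools all types or uses one fixed leader strategy.

All gains are linear in the horizon once the horizon is large enough. Their size and the horizon required depend on the game.

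### 1.2 Related Work

#### 1.2.1 Repeated Games with Incomplete Information

Our starting point is a known description of long-run outcomes by incentive constraints and approachability constraints. It goes back to Blackwell [5], Hart [14] and Shalev [18]. Arunachaleswaran, Collina and Schneider [3] develop it for a committed leader facing an approximately best-responding opponent, and give algorithms for it. The case of a known follower is treated in [8]. Proposition 1 is the version for exact best responses, and Lemma 1 is its first-order condition. We prove both for completeness. Our new results concern when a simpler class of policies attains the optimum of this program.

#### 1.2.2 Learning in Stackelberg Games

The closest work is [1]. It shows that repeated play nearly matches randomized menus when the inducibility gap is positive, and that it beats them in examples. The menus themselves are studied in [11]. Gan et al. [12] design policies against followers who imitate other types. Ananthakrishnan et al. [2] give games in which no pure equilibrium lets an uninformed player earn her Stackelberg value.

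#### 1.2.3 Other Related Work

Generic properties of one-shot commitment are studied in [7, 19]. Kamenica and Lin [15] characterize when commitment generically has value in communication games, a result similar in spirit to ours. Contracting a menu toward a point preserves incentives, a fact we use in Lemma 3 and which also appears in Lahr and Niemeyer [16].

## 2 Preliminaries and Problem Setup

### 2.1 Bayesian Stackelberg Games

The leader (she) has $m\ge2$ actions and payoff matrix $R\in\mathbb R^{m\times n}$, with largest entry $R_{\max}$. The follower (he) has $n\ge2$ actions and a private type $\theta$ from a finite set $\Theta$, drawn from a prior $\mu$. Type $\theta$ has payoff matrix $C^\theta$, and we write $C=(C^\theta)_\theta$. Except in Section 5, $R$ does not depend on $\theta$.

A *cell* is a pair $(i,j)$ of actions. We identify actions with unit vectors, and write $A(x,y)=x^\top Ay$, $x\otimes y=xy^\top$ and $A\cdot D=\sum_{i,j}A_{ij}D_{ij}$. For $q\in\Delta(\Theta)$, let $C_q=\sum_\theta q_\theta C^\theta$. Put
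$$\operatorname{val}(A)=\min_{x\in\Delta^m}\max_jA(x,j)=\max_{y\in\Delta^n}\min_iA(i,y).$$
Optimizers $x$ and $y$ are called *minimax* and *maximin* strategies of $A$.

Let $\mathrm{BR}_\theta(x)$ be the set of best responses of type $\theta$ to $x$. The type is *tied* at $x$ if this set has at least two elements. Ties are broken in the leader's favor, giving a response $j_\theta(x)$ and a leader payoff $r_\theta(x)=R(x,j_\theta(x))$. A *Bayesian Stackelberg equilibrium* (BSE) is a maximizer of $\sum_\theta\mu_\theta r_\theta(x)$, and its value is $U^{\rm BSE}$.

A *randomized menu* answers report $\theta$ by playing $x_{\theta,j}$ and recommending $j$ with probability $p_{\theta,j}$. It must satisfy
$$\sum_jp_{\theta,j}\,C^\theta(x_{\theta,j},j)\ \ge\ \sum_jp_{\theta',j}\max_kC^\theta(x_{\theta',j},k)\tag{1}$$
for all $\theta,\theta'$, including $\theta'=\theta$. The leader's payoff from the best menu is $U^{\rm RME}$. A static strategy is a special case of a menu.

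### 2.2 Dynamic Games and Effective Learning

The game is played for $T$ rounds with a fixed type. The leader commits to a *policy*, which maps the follower's past actions to her next mixed strategy. The follower maximizes his total payoff, breaking ties in her favor. Her optimal total payoff is $U^{\rm DSE}_T$.

A policy is *non-learning* if all types face the same sequence of leader strategies along their best responses. Following [1], learning is *effective* if, for some $T$, a policy that is not non-learning earns more than $T\,U^{\rm BSE}$. Statements about effective learning presume $|\Theta|\ge2$.

We assume the following throughout. It holds for almost every $C$.

**Assumption 1.** No $C^\theta$ is a positive affine transformation of another. No $C^\theta$ has a column whose entries all equal its largest entry.

### 2.3 The Long-Run Program

An *outcome* $\sigma=(\sigma_\theta)_\theta$ assigns each type a distribution over cells. Write $v_\theta=C^\theta\cdot\sigma_\theta$. The outcome is *feasible* if
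$$v_\theta\ge C^\theta\cdot\sigma_{\theta'}\quad\text{for all }\theta,\theta',\tag{IC}$$
$$\sum_\theta q_\theta v_\theta\ge\operatorname{val}(C_q)\quad\text{for all }q\in\Delta(\Theta).\tag{IR}$$
The feasible set is compact and convex. Let $U^\infty$ be the maximum of $\sum_\theta\mu_\theta R\cdot\sigma_\theta$ over it, and call a maximizer *optimal*.

**Proposition 1.** *For every prior, $U^{\rm DSE}_T\le T\,U^\infty$ and $U^{\rm DSE}_T/T\to U^\infty$. Learning is effective if and only if $U^\infty>U^{\rm BSE}$. In that case it is effective for all large $T$, with gain $\Omega(T)$.*

Any dynamic gain therefore counts as effective learning under this definition, including a gain that comes from threats. Theorems 1 and 4 address the distinction.

Call a pair $(\theta,\theta')$ or a mixture $q$ *tight* at $\sigma$ if its constraint holds with equality. A family of matrices $(D_\theta)_\theta$ is an *improving direction* at $\sigma$ if:

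- **(D1)** the entries of each $D_\theta$ sum to zero and are nonnegative outside $\operatorname{supp}\sigma_\theta$;
- **(D2)** $C^\theta\cdot D_\theta\ge C^\theta\cdot D_{\theta'}$ for every tight pair $(\theta,\theta')$;
- **(D3)** $\sum_\theta q_\theta\,C^\theta\cdot D_\theta\ge0$ for every tight $q$;
- **(D4)** $\sum_\theta\mu_\theta\,R\cdot D_\theta>0$.

**Lemma 1.** *A feasible outcome is optimal if and only if it has no improving direction.*

Both results, and their proofs in Appendix A, remain valid when $R$ is replaced by type-dependent matrices $R^\theta$.

### 2.4 Generic Payoffs

Given $R$, call $C$ *generic* if the following hold.

- **(G1)** Let $X$ be a nonempty set of leader strategies supported in $I\subseteq[m]$, with linear span of dimension $\ell$. Let $J_\theta=\bigcap_{x\in X}\mathrm{BR}_\theta(x)$. Then $\sum_\theta(|J_\theta|-1)^+\le|I|-\ell$.
- **(G2)** Let $Z$ be a set of cells and $P$ a set of types. The restrictions to $Z$ of the all-ones matrix and of $(C^\theta)_{\theta\in P}$ have rank $\min(|Z|,|P|+1)$. If $R$ is not constant on $Z$, adding $R$ gives rank $\min(|Z|,|P|+2)$.
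- **(G3)** If $q\in\Delta(\Theta)$, $y\in\Delta^n$ and $C_q(i,y)$ is constant over $i\in I$, then $|I|\le|\operatorname{supp}q|+|\operatorname{supp}y|-1$.

**Lemma 2.** *For every $R$, all $C$ outside a closed null set are generic. A generic $C$ satisfies Assumption 1, and each of its matrices has distinct entries.*

## 3 Learning in Dynamic Bayesian Stackelberg Games

This section addresses the following question.

> *If static play reveals something the leader would like to know, can she profit from it?*

The answer can be no, even on an open set of games.

**Example 1.** The rows are *low* and *high*, and the columns are *reject* and *buy*:
$$R=\begin{pmatrix}-2&3\\2&13\end{pmatrix},\quad C^0=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\quad C^1=\begin{pmatrix}1&-17\\-1&-17\end{pmatrix},\quad C^2=\begin{pmatrix}-1&-17\\1&-17\end{pmatrix}.$$
The strategy $(\frac12,\frac12)$ gives the payoff vector $r=(8,0,0)$, and *high* gives $r=(2,2,2)$. One of these is always a BSE, so $U^{\rm BSE}=\max(8\mu_0,2)$.

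Under the uniform prior the BSE is $(\frac12,\frac12)$. Type 0 buys and the others reject. After either response the leader would rather play *high*. Nevertheless, learning is not effective, and this remains true after any sufficiently small change in the four matrices (Appendix B.1).

Other priors behave differently. Assign the cell (low, buy) to type 0 and the cell (high, reject) to the others. Then (IC) holds. So does (IR), since playing *high* holds every type to his assigned payoff. The leader earns $2+\mu_0$, which exceeds $U^{\rm BSE}$ for $0<\mu_0<\frac27$. This range contains $\mu_0=\frac14$, where the BSE switches.

We show that both features of the example are general.

### 3.1 Outside Options

A menu induces the outcome $\sigma_\theta=\sum_jp_{\theta,j}\,x_{\theta,j}\otimes j$. Let $X$ be the set of strategies that it plays with positive probability, and let $I$ be the union of their supports. Let $\bar x_\theta=\sum_jp_{\theta,j}x_{\theta,j}$.

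**Lemma 3.** *(a) The outcome of a menu is feasible, so $U^{\rm BSE}\le U^{\rm RME}\le U^\infty$.*

*(b) Suppose $q$ is tight at this outcome, and let $y$ be any maximin strategy of $C_q$. Then every $x\in X$ is minimax for $C_q$, and $C_q(i,y)=\operatorname{val}(C_q)$ for all $i\in I$. Moreover, every $\theta\in\operatorname{supp}q$ satisfies*
$$\operatorname{supp}y\subseteq\mathrm{BR}_\theta(x)\ \text{ for all }x\in X,\qquad C^\theta(\bar x_{\theta'},y)=v_\theta\ \text{ for all }\theta'.$$

*(c) If $U^\infty<R_{\max}$, then every optimal outcome has a tight $q$.*

A one-shot solution that is optimal in the long run, but earns less than $R_{\max}$, thus requires an *outside option*. This is a response $y$ that some group of types finds optimal against everything the leader plays. In pricing it is the refusal to buy.

### 3.2 Effective Learning under a Fixed Prior

Call $j$ an *actionable response* to $x$ if $j=j_\theta(x)$ for some type $\theta$ and $R(x,j)<\max_iR_{ij}$. These are the observed responses to which the leader would like to react.

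**Theorem 1.** *Let $C$ be generic, let $\mu$ have full support, and let $x$ be a BSE with support of size $s$. Suppose learning is not effective and $x$ has an actionable response. Then $s\ge2$ and exactly $s-1$ types are tied at $x$. Each of them has exactly two best responses, and these include every actionable response.*

*In particular, learning is effective if $x$ has at least three actionable responses, or if $x$ is pure and has at least one.*

The improving direction in the proof (Appendix B.3) leaves every type's action unchanged and adjusts the leader's strategy according to that action. The gain therefore comes from reacting to information. Example 1 shows that three cannot be replaced by two. In the cases the theorem leaves open, Lemma 1 applied to the BSE outcome is an exact test.

### 3.3 A Converse to the No Learning Theorem

Say that *the No Learning Theorem holds* for $(R,C)$ if $U^{\rm DSE}_T=T\,U^{\rm BSE}$ for every horizon and every prior, as it does in pricing. Let
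$$U^\infty_\theta=\max\{R\cdot\tau:\ \tau\in\Delta([m]\times[n]),\ C^\theta\cdot\tau\ge\operatorname{val}(C^\theta)\}.$$
This is the leader's long-run value when she knows that the type is $\theta$.

**Theorem 2.** *Let $R$ be arbitrary and let $C$ be generic.*

*(a) The No Learning Theorem holds if and only if some strategy $x$ satisfies $r_\theta(x)=U^\infty_\theta$ for every $\theta$.*

*(b) Learning is effective under every full-support prior that has two BSEs $x,x'$ with $r(x)\ne r(x')$. Such a prior exists unless one strategy maximizes every $r_\theta$.*

Part (b) applies even when threats are useless against each known type. To see the idea, suppose both $x$ and $x'$ were optimal in the long run. Then playing each half of the time would be optimal too. A type who answers the two strategies differently now occupies $s+s'$ cells, where $s$ and $s'$ are the support sizes. At most $s+s'-2$ types are tied, which leaves room to move mass in the leader's favor without affecting any tied type. The full proof is in Appendix B.4.

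As an illustration, take the pricing game of [1, Example 2], with values and prices $8$, $35$ and $96$. Keep the seller's payoffs, and add sufficiently small bounded noise with a density to the buyers' payoffs. The two higher types still have no common optimal price. The No Learning Theorem therefore fails with probability one.

## 4 Learning Versus Communication

We now ask whether one round of communication can reproduce the gain from repeated play.

**Theorem 3.** *Fix any $R$ and any full-support prior $\mu$. For almost every $C$, if $U^\infty>U^{\rm BSE}$, then either $U^\infty>U^{\rm RME}$ or $U^{\rm RME}=R_{\max}$. If $R$ has a unique largest entry, then for almost every $C$,*
$$\text{learning is effective}\iff U^\infty>U^{\rm RME}.$$

The proof (Appendix C) supposes that a nontrivial menu is optimal in the long run on an open set of games. Outside options force all of its lotteries to have the same mean. The value is then unchanged when a function of the leader's action is added to one type's payoffs. The long-run program has a second symmetry, which rescales cells. Together, the two force the value to be locally constant in $C$. A suitable small change in $C$, however, creates slack that the leader can use.

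When $R$ has a unique largest entry and $C$ has a density, beating communication is thus exactly as likely as learning effectively. Combining this with Theorem 1 gives the following.

**Corollary 1.** *Let $n\ge3$, and let $R$ have distinct entries and no dominant row. Draw the types independently from a density under which, for all $x$ and $j$, action $j$ is the unique best response to $x$ with positive probability. Then, for any full-support priors fixed in advance, $\Pr[U^\infty>U^{\rm RME}]\to1$ as $|\Theta|\to\infty$.*

Identically distributed independent uniform or Gaussian entries qualify. Some structured games need no randomness at all. In a *single-resource security game*, $m=n$ and $C^\theta(x,j)=a^\theta_j-b^\theta_jx_j$, with all $b^\theta_j>0$.

**Corollary 2.** *Suppose every $C_q$ has a unique minimax strategy. Then the conclusions of Theorems 2 and 3 hold for $C$, generic or not. This covers all single-resource security games in which no type is a positive affine transformation of another.*

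Pricing falls outside this corollary because every price above a buyer's value holds him to zero.

## 5 Learning Versus Commitment

A non-learning policy may still vary over time and threaten the follower off the path of play. We now ask whether such policies suffice. In this section the leader has a matrix $R^\theta$ for each type, as the model of [1] permits. Genericity is over these matrices as well, so the result says nothing about type-independent $R$.

**Theorem 4.** *Fix a full-support prior. For almost every $(R^\theta,C^\theta)_\theta$, the optimal outcome $\sigma$ is unique and at least one of the following holds.*

1. *All the $\sigma_\theta$ are equal.*
2. *There is a single $x$ such that each $\sigma_\theta$ has the form $x\otimes y_\theta$.*
3. *For some $c>0$ and all $T$, every non-learning policy earns at most $T(U^\infty-c)$.*

In the first case the outcome does not depend on the type. In the second the leader's strategy need not vary on the path of play. In all other cases she must learn. The proof is in Appendix D.

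## 6 Conclusion

With type-independent leader payoffs and generic follower payoffs, the No Learning Theorem holds only when one static strategy already attains the complete-information value. Effective learning almost always beats communication too, unless communication earns the leader's largest payoff. These results make precise the view of [1] that pricing is exceptional.

Two questions remain. We give no uniform bound on the gain or on the horizon needed, and a smoothed analysis might supply one. We also do not know whether Theorem 4 holds when the leader's payoffs are independent of the type.

## Appendix A. Omitted Details for Section 2

We use the following standard facts [6]. Sets and functions defined by first-order formulas over the reals are semialgebraic. A semialgebraic set either has nonempty interior or has null closure. Projection does not increase its dimension. A semialgebraic function is continuously differentiable outside a closed null set.

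### A.1 A Strictly Feasible Outcome

Let $E_\theta$ be the point mass on a best cell of $C^\theta$. The outcome $(E_\theta)_\theta$ satisfies (IC). By Assumption 1, every action of every type earns strictly less than his best payoff against the uniform leader strategy. So (IR) holds strictly for all $q$.

Let $\hat C^\theta$ be $C^\theta$ minus its mean entry, scaled to unit Euclidean norm. These matrices are distinct by Assumption 1. Each $\tau_\theta=(\mathbf 1+\hat C^\theta)/(mn)$ is a distribution, and Cauchy–Schwarz gives $C^\theta\cdot\tau_\theta>C^\theta\cdot\tau_{\theta'}$ for $\theta'\ne\theta$. Hence, for small $\eta>0$, the outcome $\sigma^0_\theta=(1-\eta)E_\theta+\eta\tau_\theta$ strictly satisfies (IR) and all (IC) constraints with $\theta\ne\theta'$.

### A.2 Proof of Proposition 1

**Upper bound.** Given a policy, let $\sigma_\theta=\frac1T\sum_tx^t\otimes j_t$ along the best response of type $\theta$. Each type can copy another's actions, which gives (IC). Now fix $q$, and draw the follower's actions independently from a maximin strategy of $C_q$. The expected total payoff under $C_q$ is at least $T\operatorname{val}(C_q)$. Under each $C^\theta$ it is at most $Tv_\theta$. This gives (IR).

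**Lower bound.** Mixing an optimal outcome with $\sigma^0$ gives an outcome $\sigma$ whose value is arbitrarily close to $U^\infty$ and whose nontrivial constraints all have slack at least some $\gamma>0$. Put $A^\theta=C^\theta-v_\theta\mathbf 1$. The constants below do not depend on $T$.

For each $\theta$, build a schedule of cells by choosing at step $t$ the cell whose count lags furthest behind its target $t\sigma_\theta(i,j)$. No count ever exceeds its target by $1$ or more, so every count stays within $mn$ of its target.

The policy has three parts.

1. In the first $|\Theta|$ rounds the leader plays a fixed strategy. The follower reports a type through a fixed code of action sequences. In the next round she plays a strategy that depends injectively on the report.
2. She then plays the rows of the reported type's schedule, as long as he plays its columns.
3. After an invalid report or a departure from the schedule, she punishes for the remaining $L$ rounds.

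To punish, she runs exponential weights on the vectors $g_t=(A^\theta(x^t,j_t))_\theta$. For any bounded sequence of vectors, this algorithm produces $q_t\in\Delta(\Theta)$, depending only on the past, with $\sum_tg_{t,\theta}\le\sum_tq_t\cdot g_t+O(\sqrt L)$ for every $\theta$ [10]. She plays a minimax strategy $x^t$ of $C_{q_t}$, so $q_t\cdot g_t\le-\gamma$. Every type therefore collects at most $-\gamma L/2+O(1)$ under $A^\theta$ during punishment.

Following his own schedule for any number of rounds gives type $\theta$ a total of $\pm O(1)$. Following another type's schedule for $\ell$ rounds gives at most $-\gamma\ell+O(1)$. For large $T$, every best response thus reports truthfully and complies for $T-O(1)$ rounds. The leader earns $T\sum_\theta\mu_\theta R\cdot\sigma_\theta-O(1)$.

Different types face different strategies in round $|\Theta|+1$. So if $U^\infty>U^{\rm BSE}$, this policy learns effectively for suitable $\sigma$ and all large $T$. The converse follows from the upper bound. ∎

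### A.3 Proof of Lemma 1

If a feasible $\sigma'$ is better than $\sigma$, then $\sigma'-\sigma$ is an improving direction.

Conversely, let $D$ be improving, and put $D'=D+\eta(\sigma^0-\sigma)$. For small $\eta>0$, it satisfies (D1) and (D4). It also satisfies (D3) strictly, and (D2) strictly for $\theta\ne\theta'$. The inequality in (D3) then holds on an open neighborhood of the set of tight $q$. Outside that neighborhood, the slack in (IR) is bounded away from zero by compactness. Hence $\sigma+\varepsilon D'$ is feasible and better than $\sigma$ for small $\varepsilon>0$. ∎

### A.4 Proof of Lemma 2

For (G1), fix $I$ and the sets $J_\theta$. For each nonempty $J_\theta$, subtract one of the corresponding columns of $C^\theta$ from the others, and restrict to $I$. This gives $\sum_\theta(|J_\theta|-1)^+$ vectors, which are the image of $C$ under a surjective linear map. Outside a proper algebraic set, any collection of at most $|I|$ of them is independent. They are all orthogonal to $X$, so there are at most $|I|-\ell$ of them.

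Each rank condition in (G2) fails only on the zero set of a nonzero polynomial in $C$.

For (G3), fix $I$ and the supports of $q$ and $y$, of sizes $a$ and $b$, with $|I|>a+b-1$. For each $(q,y)$, constancy on $I$ confines $C$ to a subspace of codimension $|I|-1$. The pairs $(q,y)$ form a set of dimension $a+b-2<|I|-1$. The union of these subspaces is therefore semialgebraic of positive codimension.

Finally, (G2) on two cells shows that each $C^\theta$ has distinct entries. On all cells, it shows that $\mathbf 1$, $C^\theta$ and $C^{\theta'}$ are independent for $\theta\ne\theta'$. These facts imply Assumption 1. ∎

## Appendix B. Omitted Details for Section 3

### B.1 Verification of Example 1

Take the uniform prior and any payoffs close to those given. Let $x$ make type 0 indifferent. Let $\sigma$ be the outcome of $x$ when type 0 buys and the others reject. Choose $\beta$ near $1$ so that the *reject* column of $C^1+\beta C^2$ is constant. Every feasible $\tau$ satisfies
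$$C^0\cdot\tau_0\ge\operatorname{val}(C^0),\qquad C^1\cdot\tau_1+\beta C^2\cdot\tau_2\ge\operatorname{val}(C^1+\beta C^2),\qquad C^0\cdot\tau_0\ge C^0\cdot\tau_k\quad(k=1,2).$$
All four inequalities are equalities at $\sigma$. Add their slacks to $\sum_\theta R\cdot\tau_\theta$ with multipliers $\alpha,1,\lambda_1,\lambda_2$. The result is a constant plus $\sum_\theta\Phi^\theta\cdot\tau_\theta$, where
$$\Phi^0=R+(\alpha+\lambda_1+\lambda_2)C^0,\qquad\Phi^1=R+C^1-\lambda_1C^0,\qquad\Phi^2=R+\beta C^2-\lambda_2C^0.$$
Choose the multipliers so that the column played by each type $\theta$ is constant in $\Phi^\theta$. At the given payoffs, $(\alpha,\lambda_1,\lambda_2)=(1,1,3)$ and
$$\Phi^0=\begin{pmatrix}-7&8\\7&8\end{pmatrix},\qquad\Phi^1=\begin{pmatrix}0&-15\\0&-3\end{pmatrix},\qquad\Phi^2=\begin{pmatrix}0&-17\\0&-1\end{pmatrix}.$$
For nearby payoffs, the multipliers stay positive and the constant columns stay maximal, by continuity. Thus $\sigma_\theta$ maximizes $\Phi^\theta\cdot\tau_\theta$ for each $\theta$, and $\sigma$ is optimal. ∎

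### B.2 Proof of Lemma 3

Condition (1) implies (IC). Let $y$ be maximin for $C_q$. For all $\theta$ and $\theta'$,
$$v_\theta\ \ge\ \sum_jp_{\theta',j}\max_kC^\theta(x_{\theta',j},k)\ \ge\ C^\theta(\bar x_{\theta'},y).$$
Averaging over $q$ gives $\sum_\theta q_\theta v_\theta\ge C_q(\bar x_{\theta'},y)\ge\operatorname{val}(C_q)$. This proves (a).

If $q$ is tight, all of these inequalities are equalities for $\theta\in\operatorname{supp}q$. This gives the displayed claims in (b). Since $C_q(i,y)\ge\operatorname{val}(C_q)$ for every $i$, it also gives equality on $I$. For $x\in X$ we then have
$$\max_kC_q(x,k)\le\sum_\theta q_\theta\max_kC^\theta(x,k)=C_q(x,y)=\operatorname{val}(C_q),$$
so $x$ is minimax.

For (c), let $E$ be the point mass on a best cell of $R$, and put $D_\theta=E-\sigma_\theta$. Then (D1) holds, (D2) holds with equality, and the sum in (D4) is $R_{\max}-U^\infty>0$. If no $q$ were tight, $D$ would be improving. ∎

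### B.3 Proof of Theorem 1

By Proposition 1, the outcome $\sigma_\theta=x\otimes j_\theta(x)$ is optimal. Let $S=\operatorname{supp}x$, and fix an actionable response $j$. Let $P$ be the set of tied types with $j\in\mathrm{BR}_\theta(x)$. By (G1),
$$|P|\le\sum_\theta(|\mathrm{BR}_\theta(x)|-1)\le s-1.$$
It suffices to show that $s\ge2$ and $|P|=s-1$. Indeed, equality throughout means that the tied types are exactly those in $P$, each with two best responses.

Suppose otherwise. We find $d\in\mathbb R^m$, nonnegative outside $S$, with
$$\sum_id_i=0,\qquad C^\theta(d,j)=0\ \ (\theta\in P),\qquad R(d,j)>0.$$

- If column $j$ of $R$ is constant on $S$, then some $i'\notin S$ has $R_{i'j}>R(x,j)$. Set $d_{i'}=1$ and $d=0$ elsewhere outside $S$. Solve the at most $s$ equations for the coordinates in $S$, using (G2). Then $R(d,j)=R_{i'j}-R(x,j)>0$.
- If it is not constant on $S$, then $s\ge2$, so $|P|\le s-2$. Now (G2) gives such a $d$ supported on $S$.

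Put $D_\theta=d\otimes j$ if $j_\theta(x)=j$, and $D_\theta=0$ otherwise. Conditions (D1) and (D4) hold.

If $(\theta,\theta')$ is tight, then $j_{\theta'}(x)\in\mathrm{BR}_\theta(x)$. Either $D_\theta=D_{\theta'}$, or $\theta\in P$ and both sides of (D2) vanish.

For (D3), note that $C^\theta\cdot D_\theta$ equals $C^\theta(d,j)$ if $j\in\mathrm{BR}_\theta(x)$, and is zero if $\theta$ has a best response other than $j$. Let $q$ be tight, let $y$ be maximin for $C_q$, and apply Lemma 3(b). If $y\ne j$, every type in $\operatorname{supp}q$ has a best response other than $j$, so the sum in (D3) is zero. If $y=j$, the sum is $C_q(d,j)$. This is nonnegative, because $C_q(i,j)$ equals $\operatorname{val}(C_q)$ on $S$ and is at least that elsewhere.

So $D$ is improving, contrary to Lemma 1. ∎

### B.4 Proof of Theorem 2

**Step 1: two BSEs with different payoff vectors make learning effective.** Let $x,x'$ be BSEs for a full-support prior, with supports $S,S'$ and with $r_{\theta_0}(x)\ne r_{\theta_0}(x')$. Define the *class* of $\theta$ to be $(j_\theta(x),j_\theta(x'))$, and let $(j,j')$ be the class of $\theta_0$. The outcome
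$$\sigma_\theta=\tfrac12\,x\otimes j_\theta(x)+\tfrac12\,x'\otimes j_\theta(x')$$
is feasible and has value $U^{\rm BSE}$. We construct an improving direction at it.

Let $I=S\cup S'$ and $J_\theta=\mathrm{BR}_\theta(x)\cap\mathrm{BR}_\theta(x')$. Let $P$ be the set of types tied at $x$ or at $x'$, and let $P_2=\{\theta:|J_\theta|\ge2\}$. Applying (G1) to $\{x\}$, $\{x'\}$ and $\{x,x'\}$ gives
$$|P|\le|S|+|S'|-2,\qquad|P_2|\le|I|-2.$$

If $j\ne j'$, put $d=0$. If $j=j'$, then $R$ is not constant on $I\times\{j\}$. In that case (G2) gives $d$ supported on $I$ with $\sum_id_i=0$, $R(d,j)=1$, and $C^\theta(d,j)=0$ for $\theta\in P_2$. In both cases, define $u_\theta=C^\theta(d,j)$ if $j\in J_\theta$, and $u_\theta=0$ otherwise. Then
$$u_\theta=0\quad\text{whenever }J_\theta\text{ contains an action other than }j.\tag{2}$$

We now define a matrix for each class. Put $D^{jj}=d\otimes j$, and $D^{kk}=0$ for $k\ne j$. For $k\ne k'$, the set $Z=(S\times\{k\})\cup(S'\times\{k'\})$ has at least $|P|+2$ cells. By (G2), there is a matrix $D^{kk'}$ supported on $Z$, with entries summing to zero, such that
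$$C^\theta\cdot D^{kk'}=u_\theta\ \ (\theta\in P),\qquad R\cdot D^{kk'}=\begin{cases}1&\text{if }(k,k')=(j,j'),\\0&\text{otherwise.}\end{cases}$$
If $R$ is constant on $Z$, then $(k,k')\ne(j,j')$ and the last equation holds automatically.

Let $D_\theta$ be the matrix of the class of $\theta$. Then (D1) holds. The sum in (D4) is the prior mass of the class $(j,j')$, which is positive. By construction and (2),
$$C^\theta\cdot D^{kk'}=u_\theta\quad\text{for }(k,k')\in\mathrm{BR}_\theta(x)\times\mathrm{BR}_\theta(x'),\ \text{provided }\theta\in P\text{ or }k=k'.\tag{3}$$

If $(\theta,\theta')$ is tight, the class of $\theta'$ lies in $\mathrm{BR}_\theta(x)\times\mathrm{BR}_\theta(x')$. For $\theta\notin P$, the two types then have the same class. For $\theta\in P$, both sides of (D2) equal $u_\theta$ by (3). So (D2) holds.

If $q$ is tight at $\sigma$, it is tight at the outcomes of both $x$ and $x'$. Let $y$ be maximin for $C_q$. Lemma 3(b) gives $\operatorname{supp}y\subseteq J_\theta$ for each $\theta\in\operatorname{supp}q$. Such a type lies in $P$ or has a class of the form $(k,k)$, so $C^\theta\cdot D_\theta=u_\theta$ by (3). If $y\ne j$, these numbers vanish by (2). If $y=j$, the sum in (D3) is $C_q(d,j)$, which is zero because $C_q(\cdot,j)$ is constant on $I$.

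So $D$ is improving, and $U^\infty>U^{\rm BSE}$.

**Step 2: existence of such a prior.** For each response profile $(k_\theta)_\theta$, the strategies with $k_\theta\in\mathrm{BR}_\theta(x)$ for all $\theta$ form a polytope. The vertices of these polytopes yield finitely many vectors $\rho=(R(x,k_\theta))_\theta$, and $U^{\rm BSE}(\mu)=\max_\rho\mu\cdot\rho$. A vector that is optimal at a full-support prior equals $r(x)$ for a BSE $x$.

Suppose no full-support prior has two distinct optimal vectors. The sets of full-support priors at which the various vectors are optimal are then disjoint and relatively closed. They cover a connected set, so one vector $r(x)$ is optimal at all full-support priors. By continuity it is optimal at every point mass. Hence $x$ maximizes every $r_\theta$. This proves (b).

**Step 3: the equivalence.** Suppose the No Learning Theorem holds. By (b), some $x$ maximizes every $r_\theta$. Under the point mass on $\theta$, the dynamic game is the one with the single type $\theta$. Proposition 1 then gives $r_\theta(x)=U^\infty_\theta$.

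Conversely, (IR) at point masses gives $R\cdot\sigma_\theta\le U^\infty_\theta$ for every feasible $\sigma$. If $r_\theta(x)=U^\infty_\theta$ for all $\theta$, then $U^\infty\le U^{\rm BSE}$ under every prior. Proposition 1 completes the proof. ∎

## Appendix C. Omitted Details for Section 4

### C.1 Proof of Theorem 3

Write $W(C)$ for $U^\infty$ as a function of the follower payoffs. The set
$$\{C:\ U^{\rm BSE}<U^{\rm RME}=U^\infty<R_{\max}\}$$
is semialgebraic. Suppose it is not null. Then it contains an open ball $\mathcal O$ of generic payoffs on which $W$ is continuously differentiable.

Take any $C\in\mathcal O$ and any optimal menu for it. Let $\sigma$ be its outcome, let $X$ and $I$ be as in Section 3.1, and put $s=|I|$ and $\rho_\theta=R\cdot\sigma_\theta$. The menu beats the BSE, so $|X|\ge2$ and $s\ge2$.

**Step 1: all lotteries have the same mean.** By Lemma 3(c), a tight $q$ exists. Take any tight $q$ and any maximin strategy $y$ of $C_q$, with supports of sizes $a$ and $b$. Lemma 3(b), (G1) and (G3) give
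$$a(b-1)\le s-2\le a+b-3.$$
If $b\ge2$, then $a(b-1)\ge a+b-2$, a contradiction. So $y$ is a pure action $j$, and $a\ge s$.

For each of the $a\ge s$ types $\theta\in\operatorname{supp}q$, the number $C^\theta(\bar x_{\theta'},j)$ does not depend on $\theta'$. By (G2) on $I\times\{j\}$, all the $\bar x_{\theta'}$ equal one strategy $\bar x$. Its support is $I$.

Put $A^\theta=C^\theta-v_\theta\mathbf 1$ and $A_q=\sum_\theta q_\theta A^\theta$. Condition (1) gives
$$A^\theta(\bar x,k)\le0\quad\text{for all }\theta\text{ and }k.\tag{4}$$
For every tight $q$ with maximin action $j$, we also have
$$A_q(\bar x,k)<0\quad\text{for }k\ne j.\tag{5}$$
Otherwise at least $s$ types would have both $j$ and $k$ as best responses to $\bar x$, contrary to (G1).

**Step 2: shifting rows.** A *row shift* $h$ replaces $C^\theta_{ij}$ by $C^\theta_{ij}+h^\theta_i$. By Step 1, it adds $\sum_ih^\theta_i\bar x_i$ to both sides of (1). So the menu remains valid, and $W(C+h)\ge W(C)$. If $C+h\in\mathcal O$, the same argument applied at $C+h$ gives the reverse inequality.

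This holds at every point of $\mathcal O$. For small $h$ we therefore have $\nabla W(C+h)=\nabla W(C)$, and our menu is also optimal at $C+h$.

**Step 3: rescaling cells.** For a positive matrix $w$, define
$$C^{\theta,w}_{ij}=v_\theta+\frac{A^\theta_{ij}}{w_{ij}},\qquad\sigma^w_\theta(i,j)=\frac{w_{ij}\,\sigma_\theta(i,j)}{w\cdot\sigma_\theta}.\tag{6}$$
We claim that $\sigma^w$ is feasible for $C^w$ when $w$ is near $\mathbf 1$. Indeed,
$$C^{\theta,w}\cdot\sigma^w_{\theta'}=v_\theta+\frac{A^\theta\cdot\sigma_{\theta'}}{w\cdot\sigma_{\theta'}}.\tag{7}$$
So each type keeps his payoff $v_\theta$, and (IC) holds. Constraint (IR) becomes $\operatorname{val}(A_q/w)\le0$, with entrywise division.

Suppose this fails along a sequence $w^t\to\mathbf 1$. Then there are $q^t$ and $y^t$ with $\min_i(A_{q^t}/w^t)(i,y^t)>0$. Pass to a subsequence converging to $(q,y)$. Since $\operatorname{val}(A_q)\le0$, the mixture $q$ is tight and $y$ is maximin for $C_q$. By Step 1, $y$ is a pure action $j$.

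Let $x^t$ be the strategy proportional to $(\bar x_iw^t_{ij})_i$, so that $x^t\to\bar x$. By (4), $(A_{q^t}/w^t)(x^t,j)\le0$. By (5), $(A_{q^t}/w^t)(x^t,k)<0$ for $k\ne j$ and large $t$. Hence $(A_{q^t}/w^t)(x^t,y^t)\le0$, a contradiction. This proves the claim.

The function $w\mapsto W(C^w)-\sum_\theta\mu_\theta R\cdot\sigma^w_\theta$ is therefore nonnegative near $\mathbf 1$ and zero at $\mathbf 1$. Its derivative in each $w_{ij}$ vanishes there:
$$\sum_\theta\frac{\partial W}{\partial C^\theta_{ij}}(C)\,\big(v_\theta-C^\theta_{ij}\big)=\sum_\theta\mu_\theta\,\sigma_\theta(i,j)\,\big(R_{ij}-\rho_\theta\big).\tag{8}$$

**Step 4: the value is constant.** Add a small $\eta\ne0$ to row $i$ of a single type $\theta$. By Step 2, identity (8) holds at the shifted payoffs, with the same gradient and the same right side. The only factor that changes is $v_\theta-C^\theta_{ij}$, and it changes by $-\eta(1-\bar x_i)$. This is nonzero because $s\ge2$. Hence $\partial W/\partial C^\theta_{ij}=0$ for all $\theta,i,j$. Since $C\in\mathcal O$ was arbitrary, $W$ is constant on $\mathcal O$.

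The right side of (8) now vanishes. Multiplying it by $R_{ij}$ and summing over cells gives $\sum_\theta\mu_\theta\operatorname{Var}_{\sigma_\theta}(R)=0$. So $R$ equals $\rho_\theta$ throughout $\operatorname{supp}\sigma_\theta$.

**Step 5: a nearby game has a larger value.** Let $H$ be the convex hull of all the $\sigma_\theta$ and all the $\bar x\otimes k$. By (IC) and (4), $\sigma_\theta$ maximizes $C^\theta$ over $H$. Write $\sigma_\theta$ as a convex combination of vertices of $H$, and let $\tau_\theta$ be a vertex with positive weight. Then $\tau_\theta$ also maximizes $C^\theta$ over $H$, and $\operatorname{supp}\tau_\theta\subseteq\operatorname{supp}\sigma_\theta$.

Choose a matrix $F^\theta$ whose unique maximizer over $H$ is $\tau_\theta$. Put $\tilde C^\theta=C^\theta+\eta F^\theta$, with $\eta>0$ small enough that $\tilde C\in\mathcal O$. Then $\tau_\theta$ is the unique maximizer of $\tilde C^\theta$ over $H$.

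In the game $\tilde C$, the outcome $\tau$ therefore satisfies (IC), and a pair is tight only if $\tau_\theta=\tau_{\theta'}$. It also satisfies (IR), because
$$\operatorname{val}(\tilde C_q)\le\max_k\tilde C_q(\bar x,k)\le\sum_\theta q_\theta\,\tilde C^\theta\cdot\tau_\theta.$$
Equality requires that, for some $k$, every $\theta\in\operatorname{supp}q$ has $\tau_\theta=\bar x\otimes k$. By Step 4, the value of $\tau$ is $W(C)=W(\tilde C)$, so $\tau$ is optimal for $\tilde C$.

Let $E_\theta$ be the point mass on the best cell of $\tilde C^\theta$ within $\operatorname{supp}\tau_\theta$. Let $E$ be the point mass on a best cell of $R$. For small $\kappa>0$, put
$$D_\theta=(E_\theta-\tau_\theta)+\kappa(E-\tau_\theta).$$
Condition (D1) holds. Condition (D2) holds because tight pairs have $\tau_\theta=\tau_{\theta'}$.

If $\tau_\theta=\bar x\otimes k$, its support has at least two cells, on which $\tilde C^\theta$ takes distinct values. So $\tilde C^\theta\cdot D_\theta>0$ for small $\kappa$, which gives (D3). Since $R$ is constant on each support, the sum in (D4) is $\kappa(R_{\max}-W(C))>0$. This contradicts Lemma 1 and proves the first assertion.

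Finally, suppose $R$ has a unique best cell $(i,j)$ and $U^{\rm RME}=R_{\max}$. Then an optimal menu plays $i$ and recommends $j$ to every type, so $U^{\rm BSE}=R_{\max}$. The exception is thus incompatible with $U^\infty>U^{\rm BSE}$. The second assertion follows from Proposition 1 and Lemma 3(a). ∎

### C.2 Proof of Corollary 1

Fix $x$ and $j$. With positive probability, a type has bounded payoffs and prefers $j$ at $x$ by some fixed positive margin. All such types answer with $j$ throughout a fixed neighborhood of $x$. For each $j$, finitely many of these neighborhoods cover $\Delta^m$. So, with probability tending to one, every action is played by some type at every strategy.

On this event, a mixed BSE has $n\ge3$ actionable responses, because $R$ has distinct entries. A pure BSE has at least one, because no row is dominant. Theorem 1 shows that learning is effective, and Theorem 3 gives the conclusion. ∎

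### C.3 Proof of Corollary 2

Let $\mu$ have full support. If $U^{\rm RME}=U^\infty<R_{\max}$, Lemma 3 shows that all strategies in an optimal menu are minimax for one $C_q$. They therefore coincide, and $U^{\rm RME}=U^{\rm BSE}$. This is the first assertion of Theorem 3, and the second follows as before.

The proof of Theorem 2 used genericity only in Step 1. Suppose $x$ and $x'$ both attain $U^\infty$. If $U^\infty=R_{\max}$, then $r(x)=r(x')$. Otherwise the average of their outcomes has a tight $q$, by Lemma 3(c). This $q$ is tight at both outcomes, so $x$ and $x'$ are both minimax for $C_q$, and $x=x'$.

In a single-resource security game, no column is constant, so Assumption 1 holds. Moreover, $C_q(x,j)=a_j-b_jx_j$ with all $b_j>0$. Writing $v=\operatorname{val}(C_q)$, every minimax strategy satisfies $x_j\ge(a_j-v)^+/b_j$. These lower bounds sum to one, since otherwise spreading the remaining mass over all targets would push the value below $v$. They therefore determine $x$. ∎

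## Appendix D. Proof of Theorem 4

Almost every linear functional has a unique maximizer over a given compact convex set, because the support function is differentiable almost everywhere. By Fubini's theorem, the optimal outcome is unique for almost every game.

The outcome of a non-learning policy has the same marginal on leader actions for all types. Feasible outcomes with this property form a compact set. So case 3 holds whenever the unique optimum has unequal marginals.

Consider the games whose optimum is unique, has equal marginals, and falls under neither case 1 nor case 2. This set is semialgebraic. Suppose it is not null, so that it contains an open ball of games satisfying Assumption 1. Fix a game in the ball, with optimum $\sigma$, and put $\rho_\theta=R^\theta\cdot\sigma_\theta$ and $A^\theta=C^\theta-v_\theta\mathbf 1$.

Apply (6) with weights $w_{ij}=z_j>0$ that depend only on the column, and put
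$$R^{\theta,w}_{ij}=\rho_\theta+\frac{R^\theta_{ij}-\rho_\theta}{z_j}.$$
Scaling columns by positive numbers preserves the sign of $\operatorname{val}(A_q)$. Together with (7), this shows that $\sigma^w$ is feasible in the new game, with the same tight constraints as $\sigma$.

We claim that $\sigma^w$ is optimal there. Suppose $D'$ were an improving direction at it. Put $D_\theta=D'_\theta/w-c_\theta\sigma_\theta$, with $c_\theta$ chosen so that the entries sum to zero. Then $D$ satisfies (D1). For every tight pair, including $\theta'=\theta$, we have $A^\theta\cdot\sigma_{\theta'}=0$, and so
$$C^\theta\cdot D_{\theta'}=A^\theta\cdot D_{\theta'}=(A^\theta/w)\cdot D'_{\theta'}=C^{\theta,w}\cdot D'_{\theta'}.$$
In the same way, $R^\theta\cdot D_\theta=R^{\theta,w}\cdot D'_\theta$. Thus $D$ would be improving at $\sigma$, which is impossible. Lemma 1 gives the claim.

For $z$ near $\mathbf 1$ the new game lies in the ball, so $\sigma^w$ has equal marginals. View each $\sigma_\theta$ as an $m\times n$ matrix. The vectors $\sigma_\theta z$ and $\sigma_{\theta'}z$ are then linearly dependent for all $z$ near $\mathbf 1$. This is a polynomial condition, so it holds for all $z\in\mathbb R^n$.

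If every $\sigma_\theta$ has rank one, equal marginals give case 2. Otherwise some $\sigma_\theta$ has rank at least two. Fix $\theta'$, and for $z\notin\ker\sigma_\theta$ write $\sigma_{\theta'}z=c(z)\,\sigma_\theta z$. If $\sigma_\theta z$ and $\sigma_\theta z'$ are independent, linearity gives $c(z)=c(z+z')=c(z')$. If they are dependent and nonzero, compare both with a third vector whose image is independent of theirs.

So $c$ is constant on a dense set, and $\sigma_{\theta'}=c\,\sigma_\theta$. Both matrices have total mass one, so they are equal. This is case 1. Either conclusion contradicts the choice of the ball. ∎
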